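# Lateral Control Under Time-Varying Cornering Stiffness: An Error Floor for the Linear Bicycle Model on a Circular Path, Sharp When $I_z=mab$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. recently showed that the lateral error of a linear bicycle model can be given an arbitrarily small ultimate bound, with bounded heading error, when the speed varies slowly and the cornering stiffnesses are unknown constants. This paper examines how much of that guarantee survives when the stiffnesses vary in time within their bounds. The path is a circle, the mass and yaw inertia are known, and steering is unconstrained. Below an explicit critical speed, the guarantee survives. Above it, we construct a periodic road with at most four patches per period on which every steering signal either leaves a lateral error of a definite size or lets the heading error become unbounded. This holds even if the road is known in advance. For vehicles with $I_z=mab$, the bound is exact: a memoryless feedback that never measures stiffness comes arbitrarily close to it, for all stiffness profiles and all sufficiently slow speed variations. For $I_z<mab$, the two bounds agree up to an explicit factor. The error floor grows from zero like the square root of the excess speed. For the vehicle and stiffness range simulated by Li et al., the critical speed is about 28.7 m/s, below their top speed of 30 m/s.

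**Index Terms:** Lateral control, internal dynamics, performance limits, parametric resonance, autonomous driving.

## I. Introduction

A lateral controller must keep an autonomous vehicle near its path without knowing precisely how much force the tires produce. The main uncertain quantity is the cornering stiffness, which depends on the road surface and can change as the vehicle moves. A designer may respond with stronger feedback, with online identification, or with a map of the surface ahead. To choose among these, it helps to know the best accuracy that each can deliver.

### A. Related Work and Motivation

Li et al. [1] derived a tracking error model that retains longitudinal speed and acceleration. They designed two robust controllers for it, using Lyapunov redesign (LR) and incremental nonlinear dynamic inversion. Their LR controller makes the ultimate bound on the lateral error arbitrarily small [1, Prop. 3]. The heading error remains bounded because the internal dynamics are stable under slow speed variation [1, Props. 1 and 2]. This step assumes constant stiffness. The platoon design in [2] relies on the same stability conditions, and the zero dynamics analysis in [3] also uses a constant stiffness.

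Time variation can destabilize a second-order system, and exact thresholds can be found from its most destabilizing trajectory [4], [5]. Our critical speed is a threshold of this classical kind. Extremal trajectories also bound the motion of uncontrolled oscillators under additive perturbations [6], [7]. These results do not determine how much tracking error a controller must accept beyond the threshold.

One might expect information about the road to remove that error. Knowing the current parameter does not help to stabilize certain continuous-time linear parameter-varying systems [8]. Knowing the future can help, however: stable inversion tracks exactly despite unstable internal dynamics, provided they are hyperbolic [9]. The road constructed here defeats inversion because it has a Floquet multiplier equal to one.

We use several established ideas. The coordinate in Section II is the center of percussion used in flatness-based steering [10]. The lower bound uses the Fredholm solvability condition for periodic equations. The controller imitates dry friction, whose ability to limit a resonance depends on a threshold [11], and it is implemented with a standard boundary layer [12]. The new step is to obtain the worst road and the best feedback from the same pair of trajectories, which makes the two bounds meet.

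### B. Proposed Framework and Contributions

We study the model of [1] on a circle of radius $R$, with top speed $V$, known mass $m$ and yaw inertia $I_z$, and unconstrained steering. The distances from the center of gravity to the front and rear axles are $a$ and $b$. We define a critical speed $v_c$ and a number $\varepsilon^*$, which is positive exactly when $V>v_c$. The contributions are the following.

1. For $V>v_c$, one periodic road forces an ultimate error of at least $b^2\varepsilon^*/(R\Lambda)$ on every steering signal that keeps the heading error bounded. The factor $\Lambda\ge1$ is explicit and equals one when $I_z=mab$ (Proposition 2).
2. For $I_z\le mab$ and sufficiently slow speed variation, a memoryless feedback attains any ultimate bound above $b^2\varepsilon^*/R$ on every admissible road (Proposition 3). Thus, when $I_z=mab$, complete advance knowledge of the stiffness does not improve the worst-case accuracy in the limit of slow speed variation.
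3. For $V<v_c$, any $I_z$, and sufficiently slow speed variation, the ultimate bound can be made arbitrarily small (Proposition 4).
4. The behavior of $\varepsilon^*$ is determined, with constants, as $V\downarrow v_c$ and as $V\to\infty$ (Proposition 1).

### C. Organization of the Paper

Section II reduces the model to a planar system. Section III analyzes that system and defines $v_c$ and $\varepsilon^*$. Sections IV and V prove the lower and upper bounds. Section VI evaluates them for the vehicles in [1], and Section VII concludes.

## II. Tracking Error Model and Its Reduction

### A. Tracking error model

Let $e$ be the lateral error of the center of gravity, $\theta$ the heading error, $v$ the longitudinal speed, and $\delta_f$ the steering angle. Write $\mathbf x=[e,\dot e,\theta,\dot\theta]^T$ and $L=a+b$. The model [1, (14)–(15)] is

$$
m\ddot e=F_f+F_r+m\dot v\theta-\frac{mv^2}{R},\qquad
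I_z\ddot\theta=aF_f-bF_r-\frac{I_z\dot v}{R},
\tag{1}
$$

where

$$
F_f=C_f\Big(\delta_f+\theta-\frac{\dot e+a\dot\theta}{v}-\frac aR\Big),\qquad
F_r=C_r\Big(\theta-\frac{\dot e-b\dot\theta}{v}+\frac bR\Big).
$$

Its derivation never differentiates the stiffnesses, so it applies when they vary.

**Assumption 1.** The constants $m,I_z,a,b$ are positive and known. The stiffnesses $C_f(t)$ and $C_r(t)$ are measurable functions with values in known compact intervals of positive numbers, and $C_{r,\min}<C_{r,\max}$.

**Assumption 2.** The radius $R\in(0,\infty)$ is constant and known. The speed is measured and Lipschitz, with $0<v_{\min}\le v\le V$ and $|\dot v|\le\bar a$.

On a circle, the omission of $\dot R$ in [1] introduces no error.

### B. Reduced internal dynamics

Set

$$
j=\frac{I_z}{ma},\qquad \ell=1-\frac{I_z}{mab},\qquad e_p=e-j\theta .
$$

Eliminating $F_f$ from (1) gives

$$
\ddot e_p=\frac{LC_r}{I_z}\Big(e+\frac{\ell b}{v}\dot e+\frac{bj}{R}-e_p-\frac bv\dot e_p\Big)-\frac{v^2}{R}+\dot v\Big(\theta+\frac jR\Big).
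$$

Let a prime denote differentiation with respect to $s=Vt/b$. Define $\beta=V/v\in[1,\bar\beta]$, where $\bar\beta=V/v_{\min}$, and

$$
D=\frac{b^2v^2}{RV^2},\quad
x=\frac{bj/R-e_p}{D},\quad
q=-\frac{b\dot e_p}{VD},\quad
y=\frac eD,\quad
u=\frac{e+\ell b\dot e/v}{D}.
$$

Then

$$
x'=q+d_1,\qquad q'=1-c(s)(x+\beta q+u)+d_2,
\tag{2}
$$

with

$$
c=\frac{Lb^2C_r}{I_zV^2},\qquad
d_1=-\frac{2b\dot v}{Vv}x,\qquad
d_2=-\frac{2b\dot v}{Vv}q-\frac{\dot v}{v^2}(R\theta+j).
$$

Let $[c_1,c_2]$ be the range of $c$, and put $\Delta=1/c_1-1/c_2$. Throughout, $M$ denotes a positive constant whose value may change. With $d=(d_1,d_2)$, we have

$$
\theta=\frac Dj(x+y)-\frac bR,\qquad
\|d\|\le M\bar a\,(1+|x|+|q|+|y|).
\tag{3}
$$

At the constant speed $v=V$, system (2) becomes

$$
x''=1-c(s)(x+x'+y+\ell y'),\qquad e=\frac{b^2}{R}y.
\tag{4}
$$

Steering therefore affects the internal dynamics only through the lateral error.

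## III. Internal Dynamics Analysis

### A. Extremal trajectories and the critical speed

An *arc* is a solution $h$ on an interval $[0,T]$ of

$$
h''=1-c(s)\alpha,\qquad \alpha=h+h',
\tag{5}
$$

such that $h'$ vanishes exactly at $0$ and $T$, and $c(s)\in\{c_1,c_2\}$ is constant between consecutive zeros of $\alpha$. An arc is *rising* or *falling* according to the sign of $h'$. Its *length* is $|h(T)-h(0)|$.

Let $E(s)=\exp\int_0^s c$. Then

$$
(\alpha E)'=(h'+1)E.
\tag{6}
$$

The function $h''$ is continuous and equals one at each zero of $\alpha$, so (6) shows that these zeros are isolated. Hence $c$ is piecewise constant, and $h'''=-c(h''+h')$ between switches. Since $h'\not\equiv0$, it follows that $h''$ is nonzero at both endpoints. Define the *gain* and *center* of the arc by

$$
G=\frac{|h''(0)|}{|h''(T)|E(T)},\qquad H=\frac{h(T)+Gh(0)}{1+G}.
$$

For any $k>0$, the functions $\psi=kh'E$ and $\lambda=-kh''E$ satisfy the adjoint equations

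$$
\lambda'=c\psi,\qquad \psi'=c\psi-\lambda,
\tag{7}
$$

and $G=|\lambda(0)/\lambda(T)|$.

**Lemma 1.**

(i) On a rising arc, $\alpha$ has at most one zero. On a falling arc it has at most two, and at most one if $\alpha(T)<0$.

(ii) There are $M,\kappa>0$, depending only on $c_1,c_2$, such that $G\le Me^{-\kappa T}$ for every arc. If $c$ is constant on the arc, then $G<1$.

*Proof.* On a rising arc, $\alpha E$ increases by (6). On a falling arc, $(h''E)'=-ch'E>0$. Thus $h''$ stays positive after the first zero of $\alpha$. From that point, $\alpha E$ strictly decreases and then strictly increases, with either phase possibly empty. This proves (i).

For constant $c>0$, both eigenvalues of (7) have positive real part. An arc has at most three constant pieces, so the backward flow of (7) over the arc has norm at most $Me^{-\kappa T}$. This bounds $G$, since $\psi$ vanishes at both ends. Finally, $(\lambda^2+c\psi^2)'=2c^2\psi^2$ for constant $c$, which gives $G<1$. ∎

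Define the decreasing functions

$$
\Phi_+(\alpha)=\max_{c\in[c_1,c_2]}(1-c\alpha),\qquad
\Phi_-(\alpha)=\min_{c\in[c_1,c_2]}(1-c\alpha).
$$

A *swing* is a rising arc with $h''=\Phi_+(\alpha)$ or a falling arc with $h''=\Phi_-(\alpha)$.

Swings with one switch have elementary formulas. Suppose $c_1<4$, and let $p>-1$. If $c_2<4$, any real $p$ is allowed. Put

$$
P_i(p)=p^2+c_i(p+1),\quad
T_1=\int_{-\infty}^p\frac{d\zeta}{P_1(\zeta)},\quad
T_2=\int_p^\infty\frac{d\zeta}{P_2(\zeta)},\quad
E_i=e^{-c_iT_i/2},
$$

and

$$
\begin{aligned}
G(p)&=E_1E_2\sqrt{P_2/P_1},\\
H(p)&=\frac1{c_2}+\Delta\,\frac{1+pE_1/\sqrt{P_1}}{1+G(p)},\\
N(p)&=p\Delta+\frac{E_1\sqrt{P_1}}{c_1}+\frac{\sqrt{P_2}}{c_2E_2}.
\end{aligned}
\tag{8}
$$

Differentiation gives

$$
\frac{d\ln G}{dp}=\frac{p+c_2}{P_2}-\frac{p+c_1}{P_1}=-\frac{(c_2-c_1)p}{P_1P_2}.
\tag{9}
$$

**Lemma 2.** For each such $p\ne0$, there is an arc that uses $c_2$ for a duration $T_2$ and then $c_1$ for a duration $T_1$. It has gain $G(p)$, center $H(p)$, and $h(T)-h(0)=N(p)/p$. If $p>0$, it is a rising swing. If $p<0$, it is falling, and it is a swing provided $E_1\sqrt{P_1}>|p|$.

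*Proof.* Start from $h=-1/p$ and $h'=1/p$, where $\alpha=0$ and $h''=1$. Solve (5) backward with $c_2$ and forward with $c_1$.

On each piece, $\zeta=h''/h'$ satisfies $\zeta'=-P_i(\zeta)$. Hence $h'$ first vanishes after the stated durations. The quantity $\Theta=h''^2+c_ih'h''+c_ih'^2$ satisfies $\Theta'=-c_i\Theta$ and equals $P_i(p)/p^2$ at the switch. Therefore

$$
h''(0)=\frac{\sqrt{P_2}}{pE_2},\qquad h''(T)=-\frac{E_1\sqrt{P_1}}{p}.
$$

Now use $h(0)=(1-h''(0))/c_2$, $h(T)=(1-h''(T))/c_1$, and $P_1/c_1-P_2/c_2=p^2\Delta$ to obtain the three formulas.

For $p>0$, (6) shows that $\alpha$ is negative before the switch and positive after it, as $\Phi_+$ requires. For $p<0$, we have $\alpha(0)>0$. The stated condition gives $h''(T)>1$, so $\alpha(T)<0$. By Lemma 1, the switch is the only zero of $\alpha$, and the signs agree with $\Phi_-$. ∎

For $c_1<4$, let

$$
g=G(0)=\sqrt{\frac{c_2}{c_1}}\,
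\exp\Big(-\frac12\int_0^\infty\!\frac{d\zeta}{\zeta^2/c_2+\zeta+1}
-\frac12\int_{-\infty}^0\!\frac{d\zeta}{\zeta^2/c_1+\zeta+1}\Big).
\tag{10}
$$

Both $c_i$ are proportional to $V^{-2}$, so $dg/dV>0$. Moreover, $g\to0$ as $c_1\uparrow4$, and $g\to\sqrt{C_{r,\max}/C_{r,\min}}>1$ as $V\to\infty$. The **critical speed** $v_c$ is the unique value of $V$ at which $g=1$.

A *matched pair* consists of a rising swing $h_+$ and a falling swing $h_-$ of the same length $A$. Subscripts $\pm$ identify their durations, gains and centers. The *offset* of the pair is

$$
\varepsilon=\tfrac12\big(h_+(T_+)-h_-(0)\big).
$$

Since $h_+(T_+)=H_++AG_+/(1+G_+)$ and $h_-(0)=H_-+A/(1+G_-)$,

$$
2\varepsilon=H_+-H_-+A\,\frac{G_+G_--1}{(1+G_+)(1+G_-)}.
\tag{11}
$$

### B. A resonance inequality

Let

$$
\Lambda=1+\frac{3|\ell|c_2}{\sqrt{c_1}}.
\tag{12}
$$

**Lemma 3.** Suppose a rising arc and a falling arc satisfy $G_+G_-=1$. Let $c(s)$ run periodically through the coefficient of the first arc and then that of the second. If $x$ solves (4) for a locally absolutely continuous $y$ with

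$$
\limsup_{s\to\infty}|y(s)|<\frac{H_+-H_-}{2\Lambda},
$$

then $\limsup_{s\to\infty}|x(s)|/s>0$.

*Proof.* Scale the adjoint solution on the rising arc so that $\lambda$ increases from $-G_+$ to $1$. Scale it on the falling arc so that $\lambda$ decreases from $1$ to $-1/G_-=-G_+$. Since $\psi$ vanishes at the ends of both arcs, the pieces form a solution of (7) with period $T=T_++T_-$. Over one period, $\int|\lambda'|=2(1+G_+)$.

Equations (4) and (7) give

$$
(\lambda x+\psi x')'=\psi-\lambda'(y+\ell y').
$$

Apply this identity to the arcs themselves, with $y=0$. The integral of $\psi$ is $(1+G_+)H_+$ on the rising arc and $-(1+G_+)H_-$ on the falling arc. Thus every solution satisfies

$$
G_+\big[x(nT)-x((n+1)T)\big]
=(1+G_+)(H_+-H_-)-\int_{nT}^{(n+1)T}\lambda'(y+\ell y')\,ds.
\tag{13}
$$

It remains to bound the term containing $y'$. On the rising arc,

$$
\tfrac12(\psi^2)'=c\psi^2-\lambda\psi\ge-\max(\lambda,0)\lambda'/c_1.
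$$

Integrating from any point to the end of the arc gives $\psi\le1/\sqrt{c_1}$. Likewise, $|\psi|\le G_+/\sqrt{c_1}$ on the falling arc.

On a piece with constant $c$, we have $\psi''=-c\psi$ wherever $\psi'=0$, so $|\psi|$ has no interior local minimum. Integration by parts, including the boundary terms, bounds $|\int c\psi y'|$ on that piece by $2c_2\max|\psi|\sup|y|$. Each arc has at most three pieces. Hence the integral in (13) has absolute value at most

$$
2(1+G_+)\Lambda\sup_{[nT,(n+1)T]}|y|.
$$

Under the hypothesis, $x(nT)$ eventually decreases by at least a fixed positive amount in each period. ∎

### C. An invariant set

Fix a matched pair and a number $0<\eta<\min(1,A/2)$. The functions $h_+-\varepsilon$ and $h_-+\varepsilon$ sweep the same interval $J=[x_0-A/2,\,x_0+A/2]$. Put $\tilde x=x-x_0$ and $x_\pm=x_0\pm(A/2-\eta)$.

For $x\in J$, let $Q_\pm(x)$ be the value of $|h_\pm'|$ at the point where $h_\pm=x\pm(\varepsilon+\eta)$. Set $Q_\pm(x)=0$ if there is no such point. Define

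$$
U_\pm(x)=\int_{x_\pm}^x\Phi_\pm\big(\zeta\pm(\varepsilon+\eta+Q_\pm(\zeta))\big)\,d\zeta .
$$

These functions are continuously differentiable, and we write $U_\pm'$ for their derivatives in $x$. Since $d(h'^2/2)/dh=h''$, we have $U_+=Q_+^2/2$ for $x\le x_+$ and $U_+<0$ for $x>x_+$. Similarly, $U_-=Q_-^2/2$ for $x\ge x_-$ and $U_-<0$ for $x<x_-$.

On $J\times\mathbb R$, set

$$
B_\pm(x,\sigma)=\tfrac12\max(\pm\sigma,0)^2-U_\pm(x),\qquad B=\max(B_+,B_-).
$$

We have $B(x_0,0)<0$, while $B$ has a positive lower bound on the two edges of the strip. Fix $\gamma>0$ below that bound. The sets $\mathcal K=\{B\le0\}$ and $\mathcal K_\gamma=\{B\le\gamma\}$ are compact and lie in the interior of the strip.

**Lemma 4.** There are $\mu,\nu,\bar d>0$ with the following property. Let $\sigma=q+\mu\tilde x$. Suppose that a solution of (2) satisfies, whenever $(x,\sigma)\in\mathcal K_\gamma$,

$$
\|d\|\le\bar d,\qquad u\operatorname{sgn}\sigma\ge-1,\qquad
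u\operatorname{sgn}\sigma\ge\varepsilon+2\eta\ \text{ if }|\sigma|\ge\nu .
\tag{14}
$$

Then $(x,\sigma)$ cannot leave $\mathcal K$. If $B<\gamma$ at some time, it reaches $\mathcal K$ in finite time.

*Proof.* Take $\mu,\nu,\bar d\le1$. The constants below do not depend on these numbers. On $\mathcal K_\gamma$,

$$
x'=\sigma-\mu\tilde x+d_1,\qquad
\sigma'=1-c(x+\beta\sigma+u)+O(\mu+\bar d).
$$

Consider a point of $\mathcal K_\gamma$ with $B_+\ge0$, so that $\max(\sigma,0)\ge Q_+(x)$. If $\sigma\ge\nu$, then $\beta\ge1$ and (14) give $\sigma'\le U_+'-c_1\eta+M(\mu+\bar d)$. For small $\mu$ and $\bar d$, it follows that

$$
\frac{dB_+}{ds}\le-\tfrac12c_1\eta\sigma+\mu\tilde xU_+'+M\bar d .
\tag{15}
$$

Since $h_+''(T_+)<0$, there are $x_1\in(x_0,x_+)$ and $\kappa>0$ such that $\tilde xU_+'\le-\kappa$ for $x\ge x_1$. On the rest of $J$, $Q_+\ge q_0$ for some $q_0>0$. Require $\nu\le q_0$.

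If $x\le x_1$, then $\sigma\ge q_0$, and (15) gives

$$
\frac{dB_+}{ds}\le-\tfrac12c_1\eta q_0+M(\mu+\bar d).
$$

If $x\ge x_1$, then

$$
\frac{dB_+}{ds}\le-\mu\kappa+M(\nu+\bar d).
$$

For $\sigma\ge\nu$, this follows from (15). For $\sigma<\nu$, it follows from $\max(\sigma,0)\sigma'\le M\nu$ and $-U_+'\sigma\le M\nu$. The first of these uses $u\operatorname{sgn}\sigma\ge-1$, and the second uses $U_+'<0$.

The same estimates hold for $B_-$ with the signs reversed. Choose $\mu$ small, and then $\nu$ and $\bar d$ much smaller. Then $dB/ds$ is bounded above by a negative constant almost everywhere on $\{0\le B\le\gamma\}$. Both claims follow. ∎

Lemmas 3 and 4 can be played against each other. Take $\beta=1$, $d=0$, and

$$
u=(\max(\varepsilon,0)+2\eta)\operatorname{sat}(\sigma/\nu),
$$

where $\operatorname{sat}$ clips its argument to $[-1,1]$. A solution starting in $\mathcal K$ stays bounded for every coefficient with values in $[c_1,c_2]$. Apply Lemma 3 with $\ell=0$ and $y=u$, and let $\eta\to0$. This proves

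$$
\tfrac12(H_+-H_-)\le\max(\varepsilon,0).
\tag{16}
$$

Here the right side refers to any matched pair. The left side refers to any rising and falling arcs with $G_+G_-=1$, including arcs built from a subinterval of $[c_1,c_2]$.

### D. The optimal offset

**Proposition 1.**

(i) If $V>v_c$, there is a matched pair with $G_+G_-=1$. All such pairs have the same offset $\varepsilon^*$. It is positive and is the least offset of any matched pair.

(ii) If $V=v_c$, there are matched pairs with offsets tending to zero. If $V<v_c$ and $c_1<4$, there are matched pairs with offsets tending to $-\infty$.

(iii) For a fixed vehicle and stiffness interval,

$$
\varepsilon^*\sim E_1(0)\sqrt{\frac{\Delta\ln g}{2c_1}}\quad(V\downarrow v_c),
\qquad
\varepsilon^*\sim\frac\Delta2\quad(V\to\infty).
\tag{17}
$$

*Proof. Long pairs.* Since $N(0)>0$, the map $p\mapsto p/N(p)$ is invertible near zero. For large $A$, Lemma 2 therefore gives a matched pair with $N(p_\pm)/p_\pm=\pm A$. It satisfies $p_+\sim N(0)/A$ and $p_-=-p_++O(p_+^2)$. By (8) and (9),

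$$
\begin{aligned}
\ln(G_+G_-)&=2\ln g-\Delta p_+^2+O(p_+^3),\\
\tfrac12(H_+-H_-)&=\frac{\Delta E_1(0)}{(1+g)\sqrt{c_1}}\,p_++O(p_+^2).
\end{aligned}
\tag{18}
$$

These expansions are uniform on compact subsets of $\{0<c_1<c_2,\ c_1<4\}$. Letting $A\to\infty$ in (11) proves (ii).

If $g$ is slightly larger than one, the intermediate value theorem gives $G_+G_-=1$ at some $p_+\sim\sqrt{2\ln g/\Delta}$. By (11) and (18), that pair has positive offset, asymptotic to the first expression in (17).

*Existence for every $g>1$.* Start $h''=\Phi_+(\alpha)$ at rest from $h(0)<1/c_1$. If $h'$ stayed positive, (6) would eventually make $\alpha$ positive forever. The equation would then be linear and oscillatory, because $c_1<4$, which is a contradiction. Thus every such initial point produces a rising swing, and this swing ends above $1/c_1$.

Phase trajectories do not cross, and $h''\ne0$ at the endpoints. Hence the length depends continuously and strictly monotonically on $h(0)$, and takes every value in $(0,\infty)$. The gain is also continuous, by dominated convergence, because $\alpha$ has finitely many zeros.

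Next consider the initial points $h(0)>1/c_2$ that produce a falling swing of finite duration. They form an open set, on which length and gain are continuous. By Lemma 2, this set has a component $(h_*,\infty)$. Match each swing in this component with the rising swing of equal length. The product $G_+G_-$ is continuous and tends to $g^2>1$ as $h(0)\to\infty$. There are two cases as $h(0)\downarrow h_*$.

- If $h_*=1/c_2$, both swings shrink to their equilibria, where $\alpha>0$. Their coefficients are then constant, so $G_+G_-<1$ by Lemma 1.
- If $h_*>1/c_2$, the solution from $h_*$ never returns to $h'=0$. Continuous dependence gives $T_-\to\infty$. By Lemma 1, $G_-\to0$ while $G_+$ stays bounded.

In both cases, some matched pair has $G_+G_-=1$.

*Positivity and minimality.* Keep $c_1$ fixed and lower $c_2$. The value of (10) is less than one at $c_2=c_1$. Stop just before it first reaches one. The long pairs for this subinterval include one with $G_+G_-=1$ and $H_+>H_-$. By (16), every matched pair for the original interval has positive offset.

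For a matched pair with $G_+G_-=1$, equation (11) gives $\varepsilon=(H_+-H_-)/2$. By (16), this is at most the offset of any other matched pair. This proves (i) and the first part of (iii).

*High speed.* Suppose $c_2<4$. Matched pairs of arbitrarily small length exist, and their offsets tend to $\Delta/2$. Hence $\varepsilon^*\le\Delta/2$.

For the reverse bound, take a rising arc with $c\equiv c_1$. Its center is $1/c_1$, and its gain $G_+<1$ tends to one as $V\to\infty$. For large $V$, we have $G(-\infty)<1<1/G_+<G(0)$. Choose $p<0$ with $G(p)=1/G_+$.

As $V\to\infty$, both $E_i$ tend to one uniformly in $p$, so $P_2/P_1\to1$ at the chosen point. The identity

$$
P_2/P_1-1=(c_2/c_1-1)(1-p^2/P_1)
$$

then gives $p/\sqrt{P_1}\to-1$. Therefore $H(p)=1/c_2+o(\Delta)$. Applying (16) to these two arcs yields $\varepsilon^*\ge(1-o(1))\Delta/2$. ∎

Set $\varepsilon^*=0$ for $V\le v_c$. Since $dg/dV>0$, the first formula in (17) is asymptotic to a positive multiple of $\sqrt{V-v_c}$. The second gives

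$$
\frac{b^2\varepsilon^*}{R}\sim\frac{I_zV^2}{2LR}\Big(\frac1{C_{r,\min}}-\frac1{C_{r,\max}}\Big).
$$

## IV. A Lower Bound for Every Controller

**Proposition 2.** Let Assumptions 1 and 2 hold, with $v\equiv V>v_c$. There is a periodic profile $C_r(t)\in\{C_{r,\min},C_{r,\max}\}$, with at most four switches per period, that has the following property. For every profile $C_f$, every initial state, and every locally integrable steering signal, the solution of (1) satisfies

$$
\limsup_{t\to\infty}|e(t)|\ge\frac{b^2\varepsilon^*}{R\Lambda}>0
\qquad\text{or}\qquad
\limsup_{t\to\infty}\frac{|\theta(t)|}{t}>0 .
$$

*Proof.* Take the matched pair from Proposition 1(i), and let $C_r$ correspond to its periodic coefficient. By Lemma 1, the rising swing uses $c_2,c_1$ in this order and the falling swing uses $c_2,c_1,c_2$, with some pieces possibly absent. The periodic concatenation has at most four switches.

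Every solution of (1) satisfies (4), and $(H_+-H_-)/2=\varepsilon^*$. If the first alternative fails, Lemma 3 gives $\limsup|x|/s>0$. Since $y$ is bounded, (3) gives the second alternative. ∎

**Remark 1.** The road is fixed before the steering signal is chosen. The bound therefore covers adaptive controllers and controllers with unlimited preview. The front stiffness is arbitrary, so it may follow the same patches as the rear stiffness, shifted by one wheelbase.

**Remark 2.** The proof of [1, Prop. 3] uses only a pointwise bound on the model mismatch. Under that bound, LR still makes the lateral error small when the stiffness varies. On the road of Proposition 2, a sufficiently thin LR boundary layer consequently makes the heading error unbounded from every initial state.

## V. Robust Nonlinear Controller Design

### A. A feedback that approaches the bound

Lemma 4 suggests using a small, deliberate lateral error to damp the internal motion. Suppose $I_z\le mab$, so that $0\le\ell<1$. Fix a matched pair and the objects of Section III-C.

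Let $\chi=\min(1,\max(B,0)/\gamma)$ on $J\times\mathbb R$, and let $\chi=1$ elsewhere. Define

$$
\begin{aligned}
r&=(\max(\varepsilon,0)+3\eta)\operatorname{sat}(\sigma/\nu)+k_1\chi\sigma,\\
w&=\frac{e+\ell_0b\dot e/v}{D}-r,\\
\delta_f&=-k_2(1+\|\mathbf x\|)\operatorname{sat}\Big(\frac{w}{\ell_0\eta}\Big).
\end{aligned}
\tag{19}
$$

Here $\ell_0=\ell$ if $\ell>0$. If $\ell=0$, then $\ell_0\in(0,1]$ is a small design constant. The function $r$ is globally Lipschitz in $(x,\sigma)$. The steering law depends only on the current state and speed.

**Proposition 3.** Let $I_z\le mab$ and $\bar e>b^2\varepsilon^*/R$. There are a number $\bar a>0$ and a controller of the form (19) with the following property. For every initial state and all profiles satisfying Assumptions 1 and 2, the state $\mathbf x$ is bounded and

$$
\limsup_{t\to\infty}|e(t)|\le\bar e .
$$

*Proof.* If $c_1\ge4$, replace it by a number slightly below four for which $g<1$. This only enlarges the uncertainty interval. By Proposition 1, choose a matched pair and $\eta$ with

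$$
\max(\varepsilon,0)+4\eta\le R\bar e/b^2 .
$$

Take $\mu,\nu,\bar d$ from Lemma 4, and assume $\bar a\le1$. We will fix $k_1$ and a possibly smaller $\bar d$, then $\ell_0$, then $\bar a$, and finally $k_2$. The closed loop is locally Lipschitz with linear growth in $\mathbf x$, so solutions exist for all time.

*The boundary layer.* Steering does not appear in (2). Hence

$$
\dot w=\frac{\ell_0bC_f}{mvD}\,\delta_f+O(1+\|\mathbf x\|),
$$

where the remainder is bounded independently of $k_2$. The coefficient of $\delta_f$ has a positive lower bound. For large $k_2$, every solution therefore satisfies $|w|\le\ell_0\eta$ after a finite time. We work after that time.

*A dissipation inequality.* Let $W=\tilde x^2+\sigma^2$. We have

$$
\tilde x'=\sigma-\mu\tilde x+d_1,\qquad
\sigma'=1-c(x+\beta q+u)+\mu q+d_2+\mu d_1 .
$$

Using $\sigma r\ge k_1\chi\sigma^2$ and Young's inequality gives

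$$
W'\le-\mu W+(M_0-2c_1k_1\chi)\sigma^2+M_0|\sigma|(1+|u-r|)+M_0\|d\|^2,
\tag{20}
$$

with $M_0$ independent of $k_1$. Require $c_1k_1\ge M_0$. Wherever $\chi=1$,

$$
W'\le-\mu W+\frac{M_0^2(1+|u-r|)^2}{4c_1k_1}+M_0\|d\|^2 .
\tag{21}
$$

Since $(x_0,0)$ is interior to $\mathcal K$, we can fix $k_1$ large and reduce $\bar d$ so that

$$
\Big\{W\le\frac2\mu\Big(\frac{M_0^2}{c_1k_1}+M_0\bar d^2\Big)\Big\}\subset\mathcal K .
\tag{22}
$$

*Boundedness.* Put $z=y-r$ and $\omega=|u-r|+\bar a|z|$. The definition of $w$ gives

$$
z'=\frac{w-z}{\ell_0\beta}-r'-\frac{D'}{D}y .
$$

By (2), (3), and the Lipschitz property of $r$,

$$
\|d\|+|yD'/D|\le M\bar a(1+\sqrt W+|z|),\qquad
|r'|\le M(1+\sqrt W+\omega).
$$

Use (21) where $\chi=1$, and use (20) on the bounded set where $\chi<1$. For small $\bar a$, we obtain

$$
W'\le-\frac\mu2W+M(1+\omega^2),\qquad
(z^2)'\le-\frac{z^2}{\ell_0\bar\beta}+M\ell_0(1+W+\omega^2).
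\tag{23}
$$

Here $M$ is independent of $\ell_0$, $\bar a$, $k_2$, the profiles, and the initial state.

If $\ell=0$, then $u-r=z$ and $\omega\le2|z|$. For small $\ell_0$, adding the inequalities in (23) bounds $\limsup(W+z^2)$ independently of $\ell_0$ and $\bar a$. The second inequality then gives $\limsup z^2\le M\ell_0^2$. Fix $\ell_0$ so that this is less than $\eta^2$.

If $\ell>0$, then $u-r=w$, so $|u-r|\le\eta$ and $\omega^2\le2+2\bar a^2z^2$. Add $\mu/(4M)$ times the second inequality in (23) to the first. For small $\bar a$, this bounds $\limsup(W+z^2)$ independently of $\bar a$.

In both cases, a further reduction of $\bar a$ ensures that eventually $|u-r|\le\eta$ and $\|d\|\le\bar d$. The variables $x,q,y,w$ are bounded, and hence so is $\mathbf x$.

*The ultimate bound.* Conditions (14) now hold. If the solution never again reached $\{B<\gamma\}$, then $\chi$ would remain equal to one. By (21) and (22), the solution would enter $\mathcal K$, a contradiction. Lemma 4 therefore shows that it eventually stays in $\mathcal K$.

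On $\mathcal K$ we have $\chi=0$, so $|u|\le\max(\varepsilon,0)+4\eta$. Since $D\le b^2/R$,

$$
\Big|e+\frac{\ell b}{v}\dot e\Big|\le\bar e .
$$

For $\ell=0$, this is the claim. For $\ell>0$, it implies that any excess of $|e|$ over $\bar e$ decays exponentially. ∎

**Remark 3.** When $I_z=mab$, we have $\Lambda=1$, and Propositions 2 and 3 meet. As $\bar a\to0$, the infimum of worst-case ultimate bounds compatible with bounded heading error tends to exactly $b^2\varepsilon^*/R$. This value is the same for memoryless feedback and for steering chosen with complete knowledge of the future.

### B. Operation below the critical speed

**Proposition 4.** Let $V<v_c$, with $I_z$ arbitrary. There is $\bar a>0$ such that, under Assumptions 1 and 2, bounded $(e,\dot e)$ implies bounded $(\theta,\dot\theta)$. Moreover, memoryless feedback can make the ultimate bound on $(e,\dot e)$ arbitrarily small.

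*Proof.* Enlarge the interval as before if $c_1\ge4$. Choose a matched pair with $\varepsilon\le-3$. For small $\bar a$, all inputs with $|y|,|u|\le1$ satisfy (14) on $\mathcal K_\gamma$. They therefore leave $\mathcal K$ invariant.

For fixed profiles, (2) is affine in $(x,q,y,u)$. Let $X$ be a solution with bounded inputs, and let $X_0$ be the solution from $(x_0,0)$ with zero inputs. For small $\kappa>0$, the solution $X_0+\kappa(X-X_0)$ starts in $\mathcal K$ and has inputs bounded by one. Both it and $X_0$ are bounded, so $X$ is bounded. This proves the first claim.

Now use (19) with $r=0$, $\ell_0=1$, and any $\eta>0$. For large $k_2$, the boundary layer argument gives $|e+b\dot e/v|\le\eta b^2/R$ after a finite time. Hence $(e,\dot e)$ is ultimately $O(\eta)$. ∎

## VI. Numerical Illustration

The values below are rounded evaluations of the formulas. The proofs do not depend on them.

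The Lincoln MKZ in [1] has $m=1896$ kg, $I_z=3803$ kg·m², $a=1.2682$ m, and $b=1.5818$ m. Thus $\ell\approx1.2\times10^{-4}$. Its rear stiffness ranges from $0.2$ to $1.8$ times $381900$ N/rad. Equation (10) gives $v_c\approx28.7$ m/s.

At $V=30$ m/s, we have $c_1\approx0.159$, $c_2\approx1.432$, and $\Lambda<1.002$. The equations

$$
G(p_+)G(p_-)=1,\qquad N(p_+)/p_+=-N(p_-)/p_-
$$

give $p_+\approx0.159$ and $p_-\approx-0.1045$. Both satisfy the swing conditions of Lemma 2. Hence $\varepsilon^*\approx0.60$, close to the value $0.61$ from the first formula in (17).

The worst road repeats the following patches.

| Patch | Rear stiffness | Length (m) |
|---|---|---|
| 1 | maximum | 1.4 |
| 2 | minimum | 8.6 |
| 3 | maximum | 1.7 |
| 4 | minimum | 6.1 |

For $R=250$ m, the error floor is about 6 mm, and the lower and upper bounds differ by less than 0.2%. The floor is small, but removing it is costly. By (13), exact tracking on this road makes the heading error drift by about $0.9^\circ$ in each period of $0.6$ s.

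The Chevrolet Bolt EUV in [1] has $\ell\approx0.098$ and $v_c\approx26.4$ m/s. Above that speed, its two bounds differ by a factor of less than $2.2$.

## VII. Conclusion

For the linear bicycle model on a circle, with known inertial parameters and slow speed variation, the guarantee of arbitrarily accurate tracking in [1] extends to time-varying stiffness below the critical speed. Above that speed, no controller provides it while keeping the heading error bounded. When $I_z=mab$, the best ultimate bound in the limit of slow speed variation is $b^2\varepsilon^*/R$, and advance knowledge of the road does not reduce it.

The exact value above the critical speed remains open for $I_z\ne mab$. It is determined within the factor $\Lambda$ when $I_z<mab$, and only the lower bound is proved when $I_z>mab$. The feedback may require large steering gains and a small acceleration bound, neither of which has been optimized here. Steering limits cannot weaken the lower bound, but they may prevent a controller from approaching it.
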